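# Kernel Inference in the Presence of Linear Processes with Arbitrary Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression $t$ statistics are known to be asymptotically normal for several families of regressors, each needing its own limit theory. We prove one result for causal linear processes with arbitrary coefficients. The regressor is $D$-dimensional, with i.i.d. innovations that have a bounded density and a moment of some positive order. Its leading coefficient is the identity. Its other coefficients, trend and initial conditions are unrestricted and may vary with the sample size $n$. Under regularity conditions on the kernel, the regression function and the martingale difference errors, the $t$ statistic centred at the local average of the regression function is asymptotically standard normal whenever the bandwidth satisfies $h^D\log^2n\to0$ and the local sample size diverges. Non-uniform kernels also require an observable balance condition. The error bound does not depend on the coefficients. For scalar processes with centred, finite-variance innovations, a positive and uniformly continuous innovation density, and no dominant trend, we find the exact order of the local sample size for every filter. In that setting we deduce the uniform validity of the specification test of Duffy and Kasparis (2021), with explosive observations trimmed from its least squares step. The proofs rest on a martingale central limit theorem that does not require the conditional variance to converge, obtained from an information inequality for randomly sampled linear processes.

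## 1. Introduction

A major attraction of kernel methods in time series regression is that they appear to give conventional inference however persistent the regressor may be. Consider the model

$$y_t=m(x_{t-1})+u_t,\qquad t=1,\dots,n,\tag{1}$$

where $u_t$ is a martingale difference that may depend on the shock to $x_t$. The kernel $t$ statistic for $m(x)$ is known to be asymptotically standard normal for regressors that are:

- stationary (Wu and Mielniczuk, 2002; Wu, Huang and Huang, 2010);
- nearly integrated or nonstationary fractional (Wang and Phillips, 2009a,b; Kasparis, Andreou and Phillips, 2015);
- null recurrent Markov (Karlsen, Myklebust and Tjøstheim, 2007);
- mildly integrated or tempered (Duffy, 2020; Mosaferi and Kaiser, 2021).

Duffy and Kasparis (2021; henceforth DK) added the fractional processes with $d=1/2$. They also proposed a specification test meant for use without knowledge of how the regressor is generated.

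A list of cases cannot fully justify such use. As DK point out, control of size requires the approximation to hold along drifting sequences of models. Duffy (2020) proved this for one autoregressive root, holding a short memory filter fixed. We know of no corresponding result for a drifting memory parameter, let alone for a filter of unknown form. Recent work on robust parametric inference also proceeds family by family (Kasparis, 2026). Guerre (2004) and Delattre and Gaïffas (2011) obtain random convergence rates under very weak assumptions on the regressor, but such bounds do not give exact critical values.

The obstacle lies in the martingale central limit theorem (CLT). With $K_t:=K[(x_{t-1}-x)/h]$, the statistic is essentially

$$\sum_{t=1}^nK_tu_t\Big/\Big(\sum_{t=1}^nK_t^2\Big)^{1/2}.\tag{2}$$

The available CLTs (Hall and Heyde, 1980; Wang, 2014) require the suitably normalised denominator to converge. Its limit is an invariant density, a Gaussian density or a local time, according to the model. For a general sequence of filters there need be no limit at all.

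This paper removes the need for one. Let

$$x_t=x_t^-+\sum_{j=0}^{t-1}A_j\xi_{t-j}\in\mathbb R^D,\qquad A_0=I_D,$$

where the $\xi_t$ are i.i.d. with a bounded density and a moment of some positive order, and $x_t^-$ is known at time zero. Let $\hat t$ be the usual heteroskedasticity-robust statistic with a uniform kernel, centred at the local average of a Lipschitz $m$. Under conditions on the conditional moments of $u_t$, Theorem 4.1 gives, for all $c\ge0$ and $v>0$,

$$\mathbf P\{|\hat t|>c,\ \text{the window contains at least }v\text{ observations}\}\le\mathbf P\{|Z|>c\}+C\big[(h^D\log^2n+v^{-1})^{1/11}+h\big].$$

The constant depends on neither $\{A_j\}$ nor $\{x_t^-\}$. No summability, regular variation, invertibility or recurrence is assumed.

For scalar processes satisfying Assumption SC below, we also determine when the window fills. For every sequence of filters, the number of observations in it is governed by $h\sum_{t\le n}\beta_t^{-1}$, where $\beta_t^2=\operatorname{Var}(x_t-x_t^-)$. If this quantity diverges and $h\log^2n\to0$, then $t$ statistics at distinct points are asymptotically independent normals, and DK's test has its $\chi^2$ null limit (with a trimmed least squares step in explosive cases).

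The idea of the proof is as follows. The denominator of (2) can be estimated from a very sparse random sample of the regressor's one-step forecasts. We reveal such a sample at time zero, which makes the denominator essentially known. The cost is that $u_t$ acquires a drift. The key fact, Lemma A.1, is that a slightly noisy sample of any linear process, taken at rate $q$, carries at most $q$ times a logarithm of information about the next innovation. This follows from expanding one mutual information in two ways, and it makes the drift negligible.

Several ingredients are borrowed. The link between information and drift under an enlarged filtration is classical (Jacod, 1985; Ankirchner, Dereich and Imkeller, 2006). Revealing a random subset of coordinates is familiar in information theory (Montanari, 2008), as is combining erasures with a symmetry (Kudekar et al., 2017). The final step is a Lindeberg interpolation of the kind used by Bolthausen (1982). To our knowledge, Lemma A.1 and its use in place of a stability condition are new.

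We do not treat endogenous regressors, dependent innovations, or data-driven bandwidths and evaluation points. For particular models, earlier results allow bandwidths that shrink more slowly than ours.

Section 2 describes the processes and Section 3 gives the limit theory. Sections 4 and 5 apply it to regression and specification testing. All proofs are in the appendices.

**Notation.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the Frobenius norm, and $\preceq$ the semidefinite order. $\mathbf E_t:=\mathbf E[\,\cdot\mid\mathcal F_t]$. $Z$ is a standard normal vector of the appropriate dimension. $\mathcal A^\theta$ is the closed $\theta$-neighbourhood of a set $\mathcal A$. A sequence $Y_n$ has *exact order* $c_n$ if both $Y_n/c_n$ and $c_n/Y_n$ are $O_p(1)$. Constants $C$ may change from line to line. We take $n\ge3$.

## 2. Linear processes with arbitrary coefficients

The constants $B\ge1$ and $\gamma\in(0,1]$, and all dimensions, are fixed. Everything else may depend on $n$ unless stated otherwise.

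**Assumption LP (linear process).** $\{\mathcal F_t\}_{t=0}^n$ is a filtration.

1. The random vectors $\xi_1,\dots,\xi_n$ are identically distributed, with $\mathbf E|\xi_1|^\gamma\le B$. Each $\xi_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.
2. For nonrandom matrices $A_j$ and $\mathcal F_0$-measurable vectors $z_t^-$,
$$z_t=z_t^-+\sum_{j=0}^{t-1}A_j\xi_{t-j}\in\mathbb R^D,\qquad 0\le t\le n.$$

**Remark 2.1.** This is a vector version of the representation in Appendix B of DK, with none of their restrictions on the coefficients. It includes vector ARFIMA models with arbitrary roots and memory parameters, cointegrated or not. The term $z_t^-$ can hold presample innovations, deterministic trends and level shifts.

Under LP the process need never come near a given point. To say how often it does, we use a narrower assumption, which still leaves the coefficients free.

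**Assumption SC (scalar, centred).** $x_t=x_t^-+\sum_{j=0}^{t-1}a_j\xi_{t-j}$ is a scalar process satisfying LP, with $a_0=1$. Define

$$\beta_t^2:=\sum_{j=0}^{t-1}a_j^2,\qquad G_t:=\sum_{s=1}^t\beta_s^{-1}.$$

1. The law of $\xi_1$ does not depend on $n$. It has mean zero, unit variance, and a uniformly continuous, everywhere positive density $f$.
2. For some $t_n\ge0$ with $G_{t_n}/G_n\to0$, the family $\{x_t^-/\beta_t:t_n<t\le n,\ n\ge3\}$ is tight.

**Remark 2.2.** The second condition holds if $\mathbf E(x_t^-)^2\le C\beta_t^2$. Elementary calculations give the following orders, where $1\le b_n\le n$.

| Process | Order of $G_n$ |
|---|---|
| Fixed square-summable filter | $n$ |
| $I(1/2)$ | $n/(\log n)^{1/2}$ |
| $I(d)$, $1/2<d<3/2$ | $n^{3/2-d}$ |
| Seasonal random walk | $n^{1/2}$ |
| Autoregressive root $1-1/b_n$ | $n/b_n^{1/2}$ |
| Autoregressive root $1+1/b_n$ | $b_n^{1/2}$ |

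## 3. Limit theory

### 3.1 A martingale CLT without a stability condition

**Assumption HL (high-level conditions).** $z_t$ satisfies LP, and $\{X_t,\mathcal F_t\}_{t=1}^n$ is a martingale difference sequence in $\mathbb R^p$.

**HL1.** $\mathbf E_{t-1}X_tX_t'=\Gamma_t(z_{t-1})$, where the $\Gamma_t$ are nonrandom measurable maps into the positive semidefinite matrices of trace at most one. With $\tau_t:=\operatorname{tr}\Gamma_t(z_{t-1})$, we have $\mathbf E_{t-1}|X_t|^4\le B\tau_t^2$.

**HL2.** For some $k\in\{1,\dots,n\}$, $\rho\in(0,1]$ and $L_0\ge1$, the maps

$$\bar\Gamma_t(y):=\mathbf E\,\Gamma_t\Big(y+\sum_{j=0}^{k-1}A_j\xi_{j+1}\Big)$$

are $L_0$-Lipschitz and satisfy $\sup_y\operatorname{tr}\bar\Gamma_t(y)\le\rho$.

Define

$$S:=\sum_{t=1}^nX_t,\quad V:=\sum_{t=1}^n\Gamma_t(z_{t-1}),\quad W:=\sum_{t=1}^nX_tX_t',\quad N_t:=\sum_{s=1}^t\tau_s^{1/2}.$$

Let $\ell:=\log(n+L_0+\max_{j<n}\|A_j\|)$. For $v>0$ and $\kappa\ge1$, let

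$$\mathcal E=\mathcal E(v,\kappa):=\{\lambda_{\min}(V)\ge v,\ \ N_n\le\kappa\lambda_{\min}(V)\}.$$

**Theorem 3.1.** *Suppose HL holds, and put $\theta:=(\rho\,\ell\log n+k^2/v)^{1/11}$. There is a constant $C$, depending only on $(p,D,\gamma,B,\kappa)$, such that for every Borel set $\mathcal A\subset\mathbb R^p$,*

$$\mathbf P\{V^{-1/2}S\in\mathcal A,\ \mathcal E\}\le\mathbf P\{Z\in\mathcal A^{3\theta}\}+C\theta,\tag{3}$$

*and*

$$\mathbf P\{\|W-V\|>\theta\lambda_{\min}(V),\ \mathcal E\}\le C\theta.\tag{4}$$

*In particular, $V^{-1/2}S\overset d\to N[0,I_p]$ along any sequence of models for which $\rho\ell\log n\to0$, $\lambda_{\min}(V)/k^2\overset p\to\infty$ and $N_n/\lambda_{\min}(V)=O_p(1)$.*

**Remark 3.1.** **(a)** No deterministic normalisation of $V$ is assumed to exist. Even its order of magnitude may be random.

**(b)** A small $\rho$ means that a large increment cannot be foreseen $k$ periods before its variance is determined. The bound on $N_n$ ensures that this is because such increments are rare, and not because all increments have been scaled down. Without that bound, the theorem would wrongly apply to non-Gaussian statistics of Dickey–Fuller type.

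**(c)** Some restriction such as linearity is needed; a bounded conditional density is not enough. Take $u_t=\xi_t$ i.i.d. $N[0,1]$, a uniform kernel and $h=n^{-1/4}$. Let $x_t=\xi_t$, except that if (2) computed at time $\lfloor n^{1/2}\rfloor$ rejects at the 5 per cent level, we add $n$ to all later $x_t$. The local sample size diverges, but the final rejection probability tends to $1-0.95^2$.

**(d)** The vector $z_t$ need not be observed. It may stack lags of the regressor with latent linear processes that drive the error variance. We have not tried to optimise the exponent $1/11$.

### 3.2 Kernel functionals

Under SC, define the normalised occupation density

$$\mathcal L_n(x):=G_n^{-1}\sum_{t=1}^nf(x-x_t+\xi_t).$$

**Theorem 3.2.** *Suppose SC holds, and fix $x\in\mathbb R$.*

1. *For every $h>0$, $\ \mathbf E\sum_{t=1}^n\mathbf 1\{|x_t-x|\le h\}\le ChG_n$, where $C$ depends only on $f$.*
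2. *If $G_n\to\infty$, then $\mathcal L_n(x)$ has exact order one.*
3. *If $h\to0$ and $hG_n\to\infty$, then for every fixed bounded measurable $\psi$ of compact support,*
$$\frac1{hG_n}\sum_{t=1}^n\psi\Big(\frac{x_t-x}h\Big)=\mathcal L_n(x)\int\psi+o_p(1).$$

**Remark 3.2.** Wu and Mielniczuk (2002), Jeganathan (2004), Wang and Phillips (2009a) and DK identify the limits of such functionals in particular models. Theorem 3.2 does not assert that a limit exists. Its main content is that, for every sequence of filters, no subsequential limit of $\mathcal L_n(x)$ has mass at zero.

## 4. Inference in nonparametric regression

**Assumption REG.** The data satisfy (1), and:

1. $x_t\in\mathbb R^D$ satisfies LP with $A_0=I_D$, and $\xi_1$ has a density bounded by $B$.
2. $\{u_t,\mathcal F_t\}$ is a martingale difference sequence with $\mathbf E_{t-1}u_t^4\le B$ and $\mathbf E_{t-1}u_t^2=\sigma_t^2(x_{t-1})$. The functions $\sigma_t^2:\mathbb R^D\to[1/B,B]$ are nonrandom and $B$-Lipschitz.
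3. $K:\mathbb R^D\to[0,B]$ is a fixed density supported in the unit ball, with $\int|K(s+y)-K(s)|\,ds\le B|y|$ for all $y$. The bandwidth $h\in(0,1]$ is nonrandom.

The contemporaneous dependence between $u_t$ and $\xi_t$ is unrestricted. The uniform, triangular and Epanechnikov kernels all qualify.

For nonrandom $x$, write $K_t=K_t(x):=K[(x_{t-1}-x)/h]$, and define

$$\hat m(x):=\frac{\sum K_ty_t}{\sum K_t},\qquad\bar m(x):=\frac{\sum K_tm(x_{t-1})}{\sum K_t},\qquad\hat t(x):=\frac{[\hat m(x)-\bar m(x)]\sum K_t}{\{\sum K_t^2[y_t-\hat m(x)]^2\}^{1/2}}.$$

Undefined ratios are set to zero. The event

$$\mathcal D(v,\kappa):=\Big\{\sum K_t^2\ge v,\ \ \sum K_t\le\kappa\sum K_t^2\Big\}$$

is observable. Its second inequality is a balance condition, which prevents the observations from gathering where $K$ is nearly zero. For the uniform kernel it holds automatically, for a suitable $\kappa$.

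**Theorem 4.1.** *Suppose REG holds and $m$ is $B$-Lipschitz. Let $\mathcal A$ be an interval or the complement of one. Then for all $v>0$ and $\kappa\ge1$,*

$$\mathbf P\{\hat t(x)\in\mathcal A,\ \mathcal D(v,\kappa)\}\le\mathbf P\{Z\in\mathcal A\}+C\big[(h^D\log^2n+v^{-1})^{1/11}+h\big],$$

*where $C$ depends only on $(D,\gamma,B,\kappa)$. In particular, $\hat t(x)\overset d\to N[0,1]$ along any sequence of models for which $h^D\log^2n\to0$, $\sum K_t^2\overset p\to\infty$ and $\sum K_t/\sum K_t^2=O_p(1)$.*

Under SC, the conditions on the realised design reduce to one condition on the filter.

**Theorem 4.2.** *Suppose SC and REG hold, $m$ is $B$-Lipschitz, and*

$$h\log^2n\to0,\qquad hG_n\to\infty.\tag{5}$$

*Let $\mathcal X\subset\mathbb R$ be a fixed set of $p$ points. Then*

$$[\hat t(x)]_{x\in\mathcal X}\overset d\to N[0,I_p],$$

*and $\hat m(x)-\bar m(x)$ has exact order $(hG_n)^{-1/2}$. If also $h^3G_n\to0$, then $\bar m$ may be replaced by $m$.*

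**Remark 4.1.** **(a)** Suppose a confidence interval for $\bar m(x)$ is reported only when $\mathcal D(v_n,\kappa)$ occurs, where $v_n\to\infty$ and $h^D\log^2n\to0$. By Theorem 4.1, the probability of reporting a wrong interval is asymptotically at most the nominal level, uniformly over filters and trends.

**(b)** By Theorem 3.2(1), the condition $hG_n\to\infty$ is necessary for the number of observations in the window to diverge.

**(c)** Theorem 4.2 holds along arbitrary sequences of filters, and so yields uniformity. For example, let
$$(1-\phi L)^dx_t=\xi_t\mathbf 1\{t>0\},\qquad|\phi|\le1,\quad|d|\le\bar d,$$
where $L$ is the lag operator and $\bar d\in(1/2,3/2)$. The coefficients are dominated by those of $(1-L)^{-\bar d}$, so $G_n\ge n/\beta_n\ge n^{3/2-\bar d}/C$. If $h\log^2n\to0$ and $hn^{3/2-\bar d}\to\infty$, the normal approximation to $\hat t$ is therefore uniform in $(\phi,d)$. This covers all sequences $d_n\to1/2$, jointly with all sequences $\phi_n\to\pm1$ in $[-1,1]$.

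## 5. Specification testing when the filter is unknown

For a known function $g$, DK consider the null hypothesis

$$\mathcal H_0:\ m=\alpha_0+\alpha_1g\quad\text{for some }\alpha=(\alpha_0,\alpha_1)'\in\mathbb R^2.$$

Let $\tilde m_g(x)$ be the intercept in the $K_t(x)$-weighted regression of $y_t$ on a constant and $g(x_{t-1})-g(x)$. Let $\hat\alpha$ be the least squares estimator of $\alpha$ from the observations with $|x_{t-1}|\le n^B$, and put $\hat u_t:=y_t-\hat\alpha_0-\hat\alpha_1g(x_{t-1})$. Define

$$\Omega_i:=\int\begin{bmatrix}1&s\\s&s^2\end{bmatrix}K^i(s)\,ds,\qquad Q_{11}:=(\Omega_1^{-1}\Omega_2\Omega_1^{-1})_{11},\qquad\tilde\sigma^2(x):=\frac{\sum K_t(x)\hat u_t^2}{\sum K_t(x)}.$$

The test statistic is

$$\tilde F:=\sum_{x\in\mathcal X}\frac{\sum_tK_t(x)}{\tilde\sigma^2(x)Q_{11}}\,[\tilde m_g(x)-\hat\alpha_0-\hat\alpha_1g(x)]^2.$$

The trimming of $\hat\alpha$ is our only change to DK's construction. If $\max_t|x_t|=o_p(n^B)$, it has no effect with probability tending to one.

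**Theorem 5.1.** *Suppose SC, REG and (5) hold, with $\sigma_t^2\equiv\sigma^2$ a fixed constant. Let $\mathcal X$ be a fixed set of $p$ points. Suppose $g$ is a fixed measurable function with $|g(s)|\le B(1+|s|)^B$, which is continuously differentiable near each $x\in\mathcal X$, with $g'(x)\ne0$.*

1. *Under $\mathcal H_0$, $\ \tilde F\overset d\to\chi_p^2$.*
2. *If $m$ is a fixed continuous function, and $1,g,m$ are linearly independent as functions on $\mathcal X$, then $\tilde F\overset p\to\infty$.*

**Remark 5.1.** No undersmoothing is required. Fix the innovation law, let $x_t^-=0$, and take $h=n^{-b}$ with $0<b<1-a$ and $a\ge0$. Then the null rejection probability converges to the nominal level uniformly over *all* filters with $a_0=1$ and $\beta_n\le Bn^a$.

## Appendix A. Proofs under high-level conditions

### A.1 Technical lemmas

Let $\mu_t=\mu_t^-+\sum_{j<t}A_j\xi_{t-j}$ be any process satisfying LP. Extend the probability space to carry $U_t\sim U[0,1]$ and $\zeta_t\sim N[0,I_D]$ for $1\le t\le n$, all mutually independent and independent of $\mathcal F_n$. For $q,\eta\in(0,1]$, define

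$$Y_t^q:=\big(U_t,\ \mathbf 1\{U_t\le q\}(\mu_t+\eta\zeta_t)\big),\qquad Y^q:=(Y_1^q,\dots,Y_n^q),\qquad\mathcal G_t^q:=\mathcal F_t\vee\sigma(Y^q).$$

Let $\ell_\eta:=\log(n+\eta^{-1}+\max_{j<n}\|A_j\|)$. We write $I(\cdot\,;\cdot)$ for mutual information, and $Y^q_{1:t}$ for $(Y^q_1,\dots,Y^q_t)$. In the next two lemmas, $C$ depends only on $(D,\gamma,B)$.

**Lemma A.1.** *If $\mu_t^-\equiv0$, then $I(\xi_1;Y_{1:t}^q)\le Cq\ell_\eta$ for all $t\le n$.*

**Lemma A.2.** *For each $t$ there is a random variable $H_{t,q}\ge0$, independent of $\mathcal F_{t-1}$, with $\mathbf EH_{t,q}^2\le Cq\ell_\eta$ and the following property. If $X$ is $\mathcal F_t$-measurable and square integrable, with $\mathbf E_{t-1}X=0$, then*

$$\big|\mathbf E[X\mid\mathcal G_{t-1}^q]\big|^2\le2H_{t,q}^2\big(\mathbf E_{t-1}|X|^2+\mathbf E[|X|^2\mid\mathcal G_{t-1}^q]\big).$$

**Lemma A.3.** *Let $M_t$ be a martingale in a Euclidean space, with $M_0=0$. Suppose its increments have conditional second moments bounded by predictable $w_t$, and put $\bar w_t:=\sum_{s\le t}w_s$. Then for $v>0$,*

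$$\mathbf E\max_t\frac{|M_t|^2}{(v\vee\bar w_t)^2}\le\frac{16}v.$$

### A.2 Proof of Theorem 3.1

We may assume that $\theta$ is below a small constant depending on $(p,D,\gamma,B,\kappa)$, since otherwise (3) and (4) are trivial. Set

$$\epsilon:=\theta^3,\qquad\epsilon':=\epsilon/(20\kappa),\qquad R:=\theta^{-7},\qquad\eta:=1/(nL_0).$$

We repeatedly use $\rho\ell\log n\le\theta^{11}$ and $k^2/v\le\theta^{11}$. Apply the construction of Section A.1 to

$$\mu_t:=z_{t-1}^-+\sum_{j=k}^{t-2}A_j\xi_{t-1-j}.$$

This process satisfies LP, with coefficient $A_{j-1}$ at each lag $j>k$ and zero at the other lags. Hence $\ell_\eta\le C\ell$. For $t>k$,

$$\mathbf E_{t-1-k}\Gamma_t(z_{t-1})=\bar\Gamma_t(\mu_t).$$

**Step 1: replacing $V$ by a sum of small terms.** Define

$$\Lambda^0:=\sum_{t>k}\bar\Gamma_t(\mu_t),\qquad\Lambda_t:=\bar\Gamma_t(\mu_t+\eta\zeta_t),\qquad\Lambda:=\sum_{t>k}\Lambda_t.$$

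We claim that outside an event of probability $C\theta$,

$$\|W-V\|\le\epsilon'(v\vee\operatorname{tr}V),\qquad\|V-\Lambda^0\|\le\epsilon'(v\vee\operatorname{tr}\Lambda^0),\qquad\|\Lambda-\Lambda^0\|\le\epsilon'v.\tag{6}$$

The first bound follows from Lemma A.3 with $w_t=B\tau_t$, and Markov's inequality.

For the second, the terms with $t\le k$ contribute at most $k\le\theta^{11}v$. Split the remaining terms $\Gamma_t(z_{t-1})-\bar\Gamma_t(\mu_t)$ by the residue of $t$ modulo $k$. Each class is a martingale difference sequence, with conditional second moments at most $\operatorname{tr}\bar\Gamma_t(\mu_t)$. Lemma A.3 and Minkowski's inequality bound the failure probability by $Ck^2/(v\epsilon'^2)\le C\theta^5$.

The third bound follows from $\mathbf E\|\Lambda-\Lambda^0\|\le nL_0\eta D^{1/2}=D^{1/2}$.

On $\mathcal E$ we have $v\le\operatorname{tr}V\le N_n\le\kappa\lambda_{\min}(V)$. Thus (6) proves (4). On $\mathcal E$ it also gives $\operatorname{tr}\Lambda^0\le2\operatorname{tr}V$, and hence

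$$\|V-\Lambda\|\le3\epsilon'\operatorname{tr}V,\qquad\tfrac12\operatorname{tr}V\le\operatorname{tr}\Lambda\le2\operatorname{tr}V.\tag{7}$$

**Step 2: estimating $V$ from a sparse sample.** Let $\mathcal Q:=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$ and

$$\Lambda(q):=q^{-1}\sum_{t>k}\Lambda_t\mathbf 1\{U_t\le q\}.$$

Let $\hat q$ be the smallest $q\in\mathcal Q$ with $q\operatorname{tr}\Lambda(q)\ge R\rho$, or $1$ if there is none. Put $\hat V:=\Lambda(\hat q)$ and $\hat s:=\lambda_{\min}(\hat V)$. Since $Y^q$ determines $\Lambda(q')$ for every $q'\le q$,

$$\{\hat q=q\}\in\sigma(Y^q).\tag{8}$$

Condition on $\mathcal F_n$ and $\{\zeta_t\}$, and suppose $\mathcal E$ and (6) hold. Then $4R\rho\le v/2\le\operatorname{tr}\Lambda\le n\rho$. So there is $q_0\in\mathcal Q$ with

$$R\rho/4<q_0\operatorname{tr}\Lambda\le R\rho/2,$$

and $8q_0\le1$. For $q\ge q_0$, the conditional expectation of $\|\Lambda(q)-\Lambda\|^2$ is at most

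$$q^{-1}\sum_{t>k}\|\Lambda_t\|^2\le q^{-1}\rho\operatorname{tr}\Lambda\le4(\operatorname{tr}\Lambda)^2/R.$$

Hence, except with conditional probability $C/(R\epsilon'^2)\le C\theta$,

$$\|\Lambda(q)-\Lambda\|\le\epsilon'\operatorname{tr}\Lambda\qquad\text{for }q\in\{q_0,2q_0,4q_0,8q_0\}.$$

In that case the nondecreasing function $q\mapsto q\operatorname{tr}\Lambda(q)$ is below $R\rho$ at $q_0$, and lies in $[R\rho,6R\rho]$ at $8q_0$. Therefore $\hat q\in\{2q_0,4q_0,8q_0\}$.

Combining this with (6) and (7), we obtain an event $\mathcal E_1\subset\mathcal E$ with $\mathbf P(\mathcal E\setminus\mathcal E_1)\le C\theta$, on which

$$\|W-V\|+\|V-\hat V\|\le\tfrac13\epsilon\lambda_{\min}(V),\qquad\hat q\hat s\le6R\rho.\tag{9}$$

**Step 3: enlarging the filtration.** Let $\mathcal G_t:=\mathcal F_t\vee\sigma(\hat q,Y^{\hat q})$, so that $\hat V$ is $\mathcal G_0$-measurable. By (8), the event $\{\hat q=q\}$ belongs to both $\mathcal G_t$ and $\mathcal G_t^q$, and these $\sigma$-fields have the same trace on it. The corresponding conditional expectations therefore agree on that event.

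Starting from $T_0=0$ and $Q_0=0$, define recursively

$$J_t:=\mathbf 1\{\hat s\ge v/2,\ \ \hat q\hat s\le6R\rho,\ \ N_t\le2\kappa\hat s,\ \ Q_{t-1}\preceq(1+\epsilon)I_p\},$$

$$\tilde X_t:=J_t\hat V^{-1/2}X_t,\qquad\Delta_t:=\tilde X_t\mathbf 1\{|\tilde X_t|^2\le\epsilon\},$$

$$T_t:=T_{t-1}+\Delta_t,\qquad Q_t:=Q_{t-1}+\Delta_t\Delta_t'.$$

Any expression multiplied by $J_t$ is read as zero when $J_t=0$. The indicator $J_t$ is $\mathcal G_{t-1}$-measurable, and $Q_t\preceq(1+2\epsilon)I_p$ always.

By HL1, $\mathbf E_{t-1}|X_t|^3\le C\tau_t^{1/2}$, and $N_t$ is $\mathcal F_{t-1}$-measurable. Splitting according to $2^{j-1}v\le\hat s<2^jv$ gives

$$\mathbf E\sum_t|\tilde X_t|^3\le\sum_{j\ge0}(2^{j-1}v)^{-3/2}\,\mathbf E\sum_t|X_t|^3\mathbf 1\{N_t\le2^{j+1}\kappa v\}\le Cv^{-1/2}\le C\theta^{11/2}.\tag{10}$$

**Step 4: bounding the drift.** Let $\tilde\tau_t:=\mathbf E[|X_t|^2\mid\mathcal G_{t-1}]$. Since $X_t=0$ a.s. on $\{\tau_t=0\}$, such terms are omitted below. By Lemma A.2 and the Cauchy–Schwarz inequality,

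$$\mathbf E\sum_t\big|\mathbf E[\tilde X_t\mid\mathcal G_{t-1}]\big|\le(2E_1E_2)^{1/2},$$

where

$$E_1:=\mathbf E\sum_tJ_t\tau_t^{1/2}H_{t,\hat q}^2,\qquad E_2:=\mathbf E\sum_tJ_t\frac{\tau_t+\tilde\tau_t}{\hat s\,\tau_t^{1/2}}.$$

If $J_t=1$, then $N_t\le12\kappa R\rho/\hat q$. Since $H_{t,q}$ is independent of $\mathcal F_{t-1}$,

$$E_1\le\sum_{q\in\mathcal Q}\mathbf E\sum_t\tau_t^{1/2}\mathbf 1\{N_t\le12\kappa R\rho/q\}H_{t,q}^2\le\sum_{q\in\mathcal Q}\frac{12\kappa R\rho}q\,Cq\ell\le CR\rho\ell\log n\le C\theta^4.$$

In $E_2$ we may replace $\tilde\tau_t$ by $|X_t|^2$, because its multiplier is $\mathcal G_{t-1}$-measurable. The process

$$M_t:=\sum_{s\le t}(|X_s|^2-\tau_s)\tau_s^{-1/2}$$

is an $\mathcal F_t$-martingale, whose increments have conditional second moments at most $B\tau_t^{1/2}$. The set $\{t:J_t=1\}$ is an initial segment, on which $v\vee N_t\le2\kappa\hat s$. Thus by Lemma A.3,

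$$E_2\le4\kappa+2\kappa\,\mathbf E\max_t\frac{|M_t|}{v\vee N_t}\le C.$$

Also $|\tilde X_t-\Delta_t|\le\epsilon^{-1}|\tilde X_t|^3$. Using (10), we conclude that

$$\mathbf E\sum_t\big|\mathbf E[\Delta_t\mid\mathcal G_{t-1}]\big|\le C\theta^2.\tag{11}$$

The martingale part of $T_n$ has second moment at most $\mathbf E\operatorname{tr}Q_n\le3p$. Hence also $\mathbf E|T_n|\le C$.

**Step 5: Gaussian interpolation.** By mollification, choose a smooth $\chi:\mathbb R^p\to[0,1]$ that equals one on $\mathcal A^{2\theta}$, vanishes off $\mathcal A^{3\theta}$, and has derivatives of order $i\le3$ bounded by $C\theta^{-i}$. For $Q\preceq(1+2\epsilon)I_p$, define

$$F(s,Q):=\mathbf E\,\chi\big(s+[(1+2\epsilon)I_p-Q]^{1/2}Z\big).$$

If $Q+\delta\delta'\preceq(1+2\epsilon)I_p$, then $F(s,Q)=\mathbf EF(s+\delta Z_1,Q+\delta\delta')$ for a scalar $Z_1\sim N[0,1]$. Expand $F(\cdot,Q+\delta\delta')$ and its gradient about $s$. The second-order terms cancel, leaving

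$$|F(s+\delta,Q+\delta\delta')-F(s,Q)-\delta'\nabla_sF(s,Q)|\le C\theta^{-3}|\delta|^3.$$

Sum this along $(T_t,Q_t)$, take expectations, and apply (10) and (11):

$$\mathbf EF(T_n,Q_n)\le F(0,0)+C\theta\le\mathbf P\{Z\in\mathcal A^{3\theta}\}+C\theta.\tag{12}$$

The last step uses that $N[0,(1+2\epsilon)I_p]$ and $N[0,I_p]$ are within $C\epsilon$ in total variation.

Let $\mathcal E_2$ be the part of $\mathcal E_1$ on which $\max_t|\tilde X_t|^2\le\epsilon$ and $|T_n|\le1/\theta$. By (10) and $\mathbf E|T_n|\le C$, we have $\mathbf P(\mathcal E\setminus\mathcal E_2)\le C\theta$.

On $\mathcal E_2$, (9) gives $\hat s\ge\frac23\lambda_{\min}(V)$ and $\|\hat V^{-1/2}W\hat V^{-1/2}-I_p\|\le\epsilon$. Since $Q_t\preceq\hat V^{-1/2}W\hat V^{-1/2}$, every $J_t$ equals one. Therefore

$$T_n=\hat V^{-1/2}S,\qquad Q_n\succeq(1-\epsilon)I_p.$$

The standard inequality $\|\hat V^{1/2}-V^{1/2}\|\le\|\hat V-V\|/\lambda_{\min}(V)^{1/2}$ now gives $|V^{-1/2}S-T_n|\le\epsilon|T_n|\le\theta$. So on $\mathcal E_2\cap\{V^{-1/2}S\in\mathcal A\}$ we have $T_n\in\mathcal A^\theta$, and

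$$F(T_n,Q_n)\ge1-\mathbf P\{(3\epsilon)^{1/2}|Z|>\theta\}\ge1-3p\theta.$$

Since $F\ge0$, (3) follows from (12).

For the final assertion, apply (3) to closed sets with $v=Mk^2$. Let $n\to\infty$, then $M\to\infty$, then $\kappa\to\infty$, and use the portmanteau theorem. ∎

### A.3 Proofs of Lemmas A.1–A.3

**Proof of Lemma A.1.** Drop the superscript $q$. Put $I_t:=I(\xi_{1:t};Y_{1:t})$ and $I_0:=0$.

We first bound the information in one revealed value. Comparing with the density proportional to $(1+|y|)^{-D-1}$, Gibbs' inequality bounds the differential entropy of a vector $G\in\mathbb R^D$ by $C+(D+1)\mathbf E\log(1+|G|)$. Take $G=\mu_t/\eta+\zeta_t$ and subtract the entropy of $\zeta_t$. By Jensen's inequality and the subadditivity of $s\mapsto s^\gamma$,

$$I(\mu_t;\mu_t+\eta\zeta_t)\le C+\frac{D+1}\gamma\log(1+\mathbf E|G|^\gamma)\le C\ell_\eta.$$

Since $U_t$ is independent of $(\mu_t,\zeta_t)$, it follows that $I(\mu_t;Y_t)\le Cq\ell_\eta$.

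Now expand $I_t$ by separating the *last observation*. The innovation $\xi_t$ is independent of $(\xi_{1:t-1},Y_{1:t-1})$, and $Y_t$ depends on $(\xi_{1:t},Y_{1:t-1})$ only through $\mu_t$. By the chain rule and data processing,

$$I_t=I_{t-1}+I(\xi_{1:t};Y_t\mid Y_{1:t-1})\le I_{t-1}+I(\mu_t;Y_t)\le I_{t-1}+Cq\ell_\eta.\tag{13}$$

In particular, every $I_t$ is finite.

Next expand $I_t$ by separating the *first innovation*:

$$I_t=I(\xi_1;Y_{1:t})+I(\xi_{2:t};Y_{1:t}\mid\xi_1).$$

Given $\xi_1$, the observation $Y_1$ is independent of $(\xi_{2:t},Y_{2:t})$ and can be dropped. Also given $\xi_1$, subtracting $A_{s-1}\xi_1$ from the value revealed at each time $s\ge2$ is an invertible transformation of $Y_{2:t}$. It turns $(\xi_{2:t},Y_{2:t})$ into a copy of $(\xi_{1:t-1},Y_{1:t-1})$ that is independent of $\xi_1$. Hence the conditional information equals $I_{t-1}$, and

$$I(\xi_1;Y_{1:t})=I_t-I_{t-1}.$$

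The result follows from (13). ∎

**Proof of Lemma A.2.** Fix $t$. Let $\tilde Y$ be obtained from $Y_{t:n}^q$ by replacing each $\mu_s$ with $\sum_{j=0}^{s-t}A_j\xi_{s-j}$. The removed terms are $\mathcal F_{t-1}$-measurable. So with $\mathcal P:=\mathcal F_{t-1}\vee\sigma(Y^q_{1:t-1})$, we have $\mathcal G_{t-1}^q=\mathcal P\vee\sigma(\tilde Y)$.

The pair $(\xi_t,\tilde Y)$ is independent of $\mathcal P$, and has the law of $(\xi_1,Y^q_{1:n-t+1})$ in Lemma A.1. Its mutual information is finite, so its law has a density $r(\xi,y)$ with respect to the product of its marginals. Define

$$H(y)^2:=\mathbf E\big[r(\xi_t,y)^{1/2}-1\big]^2,\qquad H_{t,q}:=H(\tilde Y).$$

Then $H_{t,q}$ is independent of $\mathcal F_{t-1}$. The squared Hellinger distance is bounded by the Kullback–Leibler divergence, so $\mathbf EH_{t,q}^2\le Cq\ell_\eta$.

Now $\tilde Y$ is a function of $\xi_t$ and of variables independent of $\mathcal P\vee\mathcal F_t$. Its conditional law given $\mathcal P\vee\mathcal F_t$ therefore has density $r(\xi_t,\cdot)$ with respect to its marginal law. Moreover, conditioning an $\mathcal F_t$-measurable variable on $\mathcal P$ is the same as conditioning it on $\mathcal F_{t-1}$. Bayes' formula thus gives, for integrable $\mathcal F_t$-measurable $G$,

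$$\mathbf E[G\mid\mathcal G_{t-1}^q]=\mathbf E_{t-1}[G\,r(\xi_t,y)]\big|_{y=\tilde Y}.\tag{14}$$

Since $\mathbf E_{t-1}X=0$, the Cauchy–Schwarz inequality gives, for fixed $y$,

$$|\mathbf E_{t-1}Xr|^2=\big|\mathbf E_{t-1}X(r^{1/2}+1)(r^{1/2}-1)\big|^2\le2H(y)^2\,\mathbf E_{t-1}\big[|X|^2(1+r)\big].$$

Apply (14) to $X$ and to $|X|^2$. ∎

**Proof of Lemma A.3.** For $j\ge0$, let $M^{(j)}$ retain only the increments at times $s$ with $\bar w_s\le2^{j+1}v$. By Doob's inequality, $\mathbf E\max_t|M_t^{(j)}|^2\le2^{j+3}v$. If $2^jv\le v\vee\bar w_t<2^{j+1}v$, then $M_t=M_t^{(j)}$. The expectation in the lemma is therefore at most $\sum_{j\ge0}2^{j+3}v/(2^jv)^2=16/v$. ∎

## Appendix B. Proof of Theorem 3.2

A uniformly continuous density is bounded. We use the following uniform form of the classical local limit theorem.

**Lemma B.1.** *Suppose SC(1) holds. For a unit vector $b$ of any finite dimension, let $f_b$ be the continuous density of $\sum_jb_j\xi_j$. Then $\sup_b\sup_yf_b(y)<\infty$, and for every $M<\infty$,*

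$$c(M):=\inf_b\inf_{|y|\le M}f_b(y)>0.$$

**Proof.** Discard the zero coordinates of $b$. The characteristic function $\psi_\xi$ of $\xi_1$ is square integrable, and $|\psi_\xi(\lambda)|\le e^{-c(\lambda^2\wedge1)}$ for some $c>0$.

Suppose $\max_j|b_j|\le\delta\le1/2$. Apply Hölder's inequality with exponents $b_j^{-2}$, and split each integral at $|b_j\lambda|=1$. This gives

$$\int_{|\lambda|>A}\prod_j|\psi_\xi(b_j\lambda)|\,d\lambda\le\int_{|\lambda|>A}e^{-c\lambda^2}d\lambda+\sup_{0<s\le\delta}s^{-1}e^{-c(s^{-2}-2)}\int|\psi_\xi|^2.$$

By the Lindeberg CLT and Fourier inversion, $f_b$ converges uniformly to the standard normal density as $\max_j|b_j|\to0$. Both bounds therefore hold for vectors with $\max_j|b_j|\le\delta$, when $\delta=\delta(M)$ is small enough.

Otherwise, say $|b_1|>\delta$. Then $f_b(y)=|b_1|^{-1}\mathbf Ef[(y-G)/b_1]$, where $\mathbf EG^2\le1$. This is at most $\delta^{-1}\sup f$. For $|y|\le M$ it is at least $\frac34\inf\{f(s):|s|\le(M+2)/\delta\}>0$. ∎

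**Proof of Theorem 3.2.** **(1)** By Lemma B.1, the density of $x_t$ is at most $C/\beta_t$.

**(2)** Put $\pi_t:=f(x-x_t+\xi_t)$, which is $\mathcal F_{t-1}$-measurable. For $0\le s<t$, let

$$e_{s,t}:=x_t^-+\sum_{j=t-s}^{t-1}a_j\xi_{t-j}.$$

With $b=(a_0,\dots,a_{t-s-1})/\beta_{t-s}$,

$$\mathbf E_s\pi_t=\beta_{t-s}^{-1}f_b\Big(\frac{x-e_{s,t}}{\beta_{t-s}}\Big)\le C\beta_{t-s}^{-1}.\tag{15}$$

Hence $\Pi_{s,r}:=\sum_{s<t\le r}\pi_t$ satisfies

$$\mathbf E_s\Pi_{s,r}\le CG_r,\qquad\mathbf E_s\Pi_{s,r}^2\le2\sum_{s<t\le r}\mathbf E_s\big[\pi_t\,\mathbf E_{t-1}\Pi_{t-1,r}\big]\le CG_r^2.\tag{16}$$

In particular $\mathcal L_n(x)=O_p(1)$.

For the lower bound, fix an integer $J$. For $0\le i\le J$, let $s_i$ be the least $t$ with $G_t\ge8^{i-J}G_n$. The increments of $G_t$ are at most one and $G_n\to\infty$, so $G_{s_i}\sim8^{i-J}G_n$. Thus $s_0>t_n$ for large $n$.

Consider one block $(s,r]=(s_{i-1},s_i]$. Since $\beta_t$ is nondecreasing,

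$$\sum_{s<t\le r}\beta_t^{-1}\mathbf 1\{\beta_{t-s}<\beta_t/2\}\le\sum_{s<t\le r}(\beta_{t-s}^{-1}-\beta_t^{-1})=G_{r-s}-G_r+G_s\le G_s.$$

It follows that for large $n$,

$$\sum_{s<t\le r}\beta_t^{-1}\mathbf 1\{\beta_{t-s}\ge\beta_t/2\}\ge G_r-2G_s\ge G_r/2.\tag{17}$$

Let $\varepsilon(M):=\sup\mathbf P\{|e_{s,t}|>M\beta_t\}$, the supremum being over $n$, $t_n<t\le n$ and $s<t$. By SC(2) and $\mathbf E(e_{s,t}-x_t^-)^2\le\beta_t^2$, we have $\varepsilon(M)\to0$ as $M\to\infty$. Call the block *regular* if

$$\sum_{s<t\le r}\beta_t^{-1}\mathbf 1\{|e_{s,t}|>M\beta_t\}\le G_r/4.$$

This event belongs to $\mathcal F_s$ and has probability at least $1-4\varepsilon(M)$. On it, (15), (17) and Lemma B.1 give

$$\mathbf E_s\Pi_{s,r}\ge c(2M+|x|)\,G_r/4.$$

By (16) and the conditional Paley–Zygmund inequality, there are $c_1,c_2\in(0,1)$, depending on $M$ but not on $J$ or $n$, such that on a regular block

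$$\mathbf P\{\Pi_{s,r}\ge c_1G_r\mid\mathcal F_s\}\ge c_2.$$

Say that a block *fails* if $\Pi_{s,r}<c_1G_r$. By successive conditioning, the product over regular blocks of $\mathbf 1\{\text{the block fails}\}/(1-c_2)$ has expectation at most one. So the probability that at least $J/2$ blocks are regular and all regular blocks fail is at most $(1-c_2)^{J/2}$. By Markov's inequality, fewer than $J/2$ blocks are regular with probability at most $8\varepsilon(M)$. Therefore

$$\limsup_n\mathbf P\{\mathcal L_n(x)<c_18^{-J}\}\le8\varepsilon(M)+(1-c_2)^{J/2}.$$

Choosing first $M$ and then $J$ large proves $1/\mathcal L_n(x)=O_p(1)$.

**(3)** The sum $\sum_t\psi[(x_t-x)/h]$ has compensator $hG_n\int\psi(s)\mathcal L_n(x+hs)\,ds$. By part (1), their difference has variance at most $ChG_n$, and so is $o_p(hG_n)$.

Let $\omega(y)$ be the sum of the $L^1$ and $L^\infty$ norms of $f(\cdot+y)-f$, so that $\omega(y)\to0$ as $y\to0$. We claim that

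$$\mathbf E|f(x+y-x_t+\xi_t)-\pi_t|\le C\omega(y)/\beta_t.$$

If $\beta_t^2<2$, use the $L^\infty$ norm. Otherwise $x_t-\xi_t$ has a density bounded by $C/\beta_t$, by Lemma B.1, and we use the $L^1$ norm. Summing over $t$ gives $\mathbf E|\mathcal L_n(x+y)-\mathcal L_n(x)|\le C\omega(y)$, which completes the proof. ∎

Below, Theorem 3.2 is applied to sums over $x_0,\dots,x_{n-1}$. This changes at most two bounded terms.

## Appendix C. Proofs of Theorems 4.1 and 4.2

The next lemma removes the logarithmic dependence of Theorem 3.1 on the coefficients.

**Lemma C.1.** *Suppose REG holds, and let $X_t=\Psi(x_{t-1})u_t$. Here $\Psi:\mathbb R^D\to\mathbb R^p$ is nonrandom, vanishes outside $p$ balls of radius $h$, and satisfies $|\Psi|^2\le1/B$ and $\int|\Psi(s+y)-\Psi(s)|\,ds\le B_1|y|$. Then (3) and (4) hold with*

$$\theta=C(h^D\log^2n+v^{-1})^{1/11},$$

*where the constants depend only on $(p,D,\gamma,B,B_1,\kappa)$.*

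**Proof.** HL1 holds for $\Gamma_t=\sigma_t^2\Psi\Psi'$, with $B^3$ in place of $B$. Since $A_0=I_D$ and $\xi_1$ has a bounded density, HL2 holds with $k=1$, $\rho\le Ch^D$ and $L_0\le C$. Put $b:=2+2D/\gamma$. If $\|A_j\|\le n^b$ for all $j<n$, then $\ell\le C\log n$, and Theorem 3.1 gives the result.

Otherwise, let $j_*$ be the first lag with $\|A_{j_*}\|>n^b$. Choose a unit vector $a$ with $|A_{j_*}'a|\ge n^b/D^{1/2}$. For $t>j_*$, the variable $a'x_t$ is the sum of $a'A_{j_*}\xi_{t-j_*}$ and an independent variable. Split according to whether $|\xi_{t-j_*}|$ exceeds $n^{2/\gamma}$, and bound the volume of a slab inside the ball of that radius. The probability that $x_t$ lies in a given ball of radius $h\le1$ is then at most

$$Bn^{-2}+Cn^{2(D-1)/\gamma-b}\le Cn^{-2}.$$

Thus, outside an event of probability $C/n$, $\Psi(x_t)=0$ for all $t>j_*$.

Now replace $A_j$ by zero for $j\ge j_*$, and replace $X_t$ and $\Gamma_t$ by zero for $t>j_*+1$. This leaves $x_0,\dots,x_{j_*}$ unchanged. Theorem 3.1 applies to the modified array with $\ell\le C\log n$. Outside the exceptional event, $(S,V,W,N_n)$ is unchanged. Finally, $\mathcal E$ is empty unless $v\le n$, so the term $C/n$ is absorbed in $C\theta$. ∎

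**Proof of Theorem 4.1.** Apply Lemma C.1 with $\Psi=B^{-3/2}K[(\cdot-x)/h]$. Then $\mathcal D(v,\kappa)\subset\mathcal E(B^{-4}v,B^3\kappa)$, and

$$V^{-1/2}S=T:=\frac{\sum K_tu_t}{[\sum K_t^2\sigma_t^2(x_{t-1})]^{1/2}}.$$

Let $\theta$ be as in the lemma. We may assume that $\theta+h$ is small. By (3) and (4), on $\mathcal D(v,\kappa)$ and outside an event of probability $C\theta$,

$$|T|\le1/\theta,\qquad\Big|\frac{\sum K_t^2u_t^2}{\sum K_t^2\sigma_t^2(x_{t-1})}-1\Big|\le\theta.$$

There $|\hat m(x)-\bar m(x)|\le C|T|v^{-1/2}\le C\theta$. By the Lipschitz condition, $|y_t-\hat m(x)-u_t|\le C(\theta+h)$ whenever $K_t>0$. The triangle inequality for the $K_t^2$-weighted Euclidean norm then gives

$$T=(1+a)\,\hat t(x)\qquad\text{for some }|a|\le C(\theta+h).\tag{18}$$

So $\hat t(x)\in\mathcal A$ implies $T\in\mathcal A_1:=\bigcup_{|a|\le C(\theta+h)}(1+a)\mathcal A$. The set $\mathcal A$ has at most two finite endpoints, and $(1+|s|)e^{-s^2/2}$ is bounded. Hence

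$$\mathbf P\{Z\in\mathcal A_1^{3\theta}\}\le\mathbf P\{Z\in\mathcal A\}+C(\theta+h),$$

and the stated bound follows from (3). For the convergence, apply the bound to half-lines and their complements. Let $n\to\infty$, then $v\to\infty$, then $\kappa\to\infty$. ∎

**Proof of Theorem 4.2.** Let $\Psi$ stack the functions $B^{-3/2}K[(\cdot-x)/h]$ over $x\in\mathcal X$. For large $n$ their supports are disjoint, so $|\Psi|^2\le1/B$ and $V$ is diagonal. By Theorem 3.2, each of $\sum K_t(x)$ and $\sum K_t^2(x)$ has exact order $hG_n$. The same is therefore true of $N_n$ and $\lambda_{\min}(V)$.

Lemma C.1 and the portmanteau argument at the end of Section A.2 give $V^{-1/2}S\overset d\to N[0,I_p]$. By (18), the vector $[\hat t(x)]_{x\in\mathcal X}$ has the same limit. The order of $\hat m(x)-\bar m(x)=\sum K_tu_t/\sum K_t$ follows. Finally, $|\bar m(x)-m(x)|\le Bh$ whenever $\sum K_t>0$, and this is $o[(hG_n)^{-1/2}]$ if $h^3G_n\to0$. ∎

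## Appendix D. Proof of Theorem 5.1

**I. The local estimator.** For $x\in\mathcal X$ and $|s|\le1$, let

$$\psi_{n,x}(s):=\Big(1,\ \frac{g(x+hs)-g(x)}{hg'(x)}\Big)'.$$

For large $n$ these functions are uniformly Lipschitz, and they converge uniformly to $(1,s)'$. Write $\psi_t:=\psi_{n,x}[(x_{t-1}-x)/h]$ for observations in the window, and define

$$S(x):=\sum K_t\psi_tu_t,\qquad\Omega_{i,n}(x):=\sum K_t^i\psi_t\psi_t',\quad i=1,2.$$

By Theorem 3.2,

$$\Omega_{i,n}(x)=hG_n\mathcal L_n(x)[\Omega_i+o_p(1)],\qquad\sum K_t=hG_n\mathcal L_n(x)[1+o_p(1)].\tag{19}$$

Here $\Omega_1$ and $\Omega_2$ are positive definite, and $\mathcal L_n(x)$ has exact order one.

Apply Lemma C.1 in dimension $2p$, with $\Psi$ a constant multiple of the stacked functions $(K\psi_{n,x})[(\cdot-x)/h]$. For large $n$ the matrix $V$ is block diagonal, and both $\lambda_{\min}(V)$ and $N_n$ have exact order $hG_n$. Hence the vectors $\sigma^{-1}\Omega_{2,n}(x)^{-1/2}S(x)$ converge jointly to independent $N[0,I_2]$ vectors.

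Under $\mathcal H_0$, $\tilde m_g(x)-m(x)$ is the first coordinate of $\Omega_{1,n}(x)^{-1}S(x)$. So by (19),

$$\Big[\Big(\frac{\sum K_t(x)}{\sigma^2Q_{11}}\Big)^{1/2}\{\tilde m_g(x)-m(x)\}\Big]_{x\in\mathcal X}\overset d\to N[0,I_p].\tag{20}$$

**II. The parametric estimator under $\mathcal H_0$.** We use the determinant argument of Lai and Wei (1982). Define

$$w_t:=(1,g(x_{t-1}))'\mathbf 1\{|x_{t-1}|\le n^B\},\qquad M_t:=I_2+\sum_{s\le t}w_sw_s',\qquad R_t:=\sum_{s\le t}w_su_s.$$

The matrix $M_t$ is predictable, $M_t^{-1}\preceq M_{t-1}^{-1}$, and $w_t'M_t^{-1}w_t\le\log(\det M_t/\det M_{t-1})$. Therefore

$$\mathbf E\,R_n'M_n^{-1}R_n\le\sigma^2\,\mathbf E\sum_tw_t'M_t^{-1}w_t\le\sigma^2\,\mathbf E\log\det M_n\le C\log n.$$

Choose two continuity points of $g$ at which its values differ. Apply Theorem 3.2 at each with bandwidth $1/\log n$, as (5) permits. Both windows contain a number of observations of exact order $G_n/\log n$. Each pair of observations, one from each window, adds to $M_n$ a matrix whose eigenvalues are bounded away from zero. Hence $1/\lambda_{\min}(M_n-I_2)=O_p(\log n/G_n)=o_p(1)$.

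Since $\hat\alpha-\alpha=(M_n-I_2)^{-1}R_n$, it follows that

$$|\hat\alpha-\alpha|^2=O_p(\log^2n/G_n)=o_p[(hG_n)^{-1}].\tag{21}$$

**III. The null distribution.** By Theorem 3.2(1), the martingale $\sum K_t(u_t^2-\sigma^2)$ has variance $O(hG_n)$. Thus

$$\sum K_tu_t^2\Big/\sum K_t\overset p\to\sigma^2.\tag{22}$$

By (21), $\hat u_t-u_t=o_p(1)$ uniformly over the observations in each window, so $\tilde\sigma^2(x)\overset p\to\sigma^2$. Together with (20) and (21), this proves part (1).

**IV. Consistency.** For a fixed continuous $m$, part I gives $\tilde m_g(x)\overset p\to m(x)$. Linear independence on $\mathcal X$ gives a constant $c>0$ such that

$$\max_{x\in\mathcal X}|m(x)-\alpha_0-\alpha_1g(x)|\ge c(1+|\alpha|)\qquad\text{for all }\alpha\in\mathbb R^2.$$

By (22) and the boundedness of $m$ and $g$ on the windows, $\tilde\sigma^2(x)/(1+|\hat\alpha|)^2=O_p(1)$. With (19), this yields $hG_n/\tilde F=O_p(1)$, which proves part (2). ∎
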